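# Decision Regret under Population Shifts: Translations Are Nearly the Worst Case for Every Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a population shifts and its members keep their earlier decisions, the optimistic decision-focused (DF) divergence of Liu and Liu (2026) bounds the resulting regret from below. We determine how large the true regret can be. Suppose that the objective coefficients contain a Gaussian component, and measure a shift by the mean square of the displacement and of its Jacobian. For every linear program and every shift size, no shift causes more than 9/4 times the regret of the worst translation of the same size. The comparison holds for any smoothness above half a derivative and fails at that threshold. It also holds, with larger constants, for several non-Gaussian noises and for the DF divergence over relative entropy balls. For combinatorial problems, the worst-case regret is bounded independently of the problem size exactly when the edges of the feasible region have bounded length. In particular, it is bounded in this way for all matroids.

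## 1. Introduction

Optimized decisions usually outlive the data behind them. A care plan is followed while the patient's condition changes, and a route stays in use while travel times drift. Whether to re-optimize depends on what these old decisions cost.

Liu and Liu (2026) formulate this problem for linear programs with random objective coefficients. Their optimistic DF divergence is the smallest regret consistent with the populations before and after a shift. A large value is evidence for re-optimizing. A small value cannot justify keeping the decisions, because individuals need not move in the most favorable way. That conclusion requires an upper bound under the true coupling, which leads to the following question.

> *For a given linear program, how much regret can a population shift of a given size actually cause?*

### 1.1. Regret under the true coupling

Liu and Liu (2026) provide two upper bounds. The maximum regret over all couplings is generally positive even if the two populations coincide. The Lipschitz bound multiplies the mean displacement by the diameter of the feasible region, so it is of first order in the shift and uses nothing else about the linear program.

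We reduce the question to translations, in which everyone moves by the same vector. For a translation, the true coupling attains the DF divergence. A general shift seems far more dangerous, since it can push each individual toward the nearest of exponentially many decision boundaries. We show that a smooth shift gains at most a constant factor in this way. Table 1 gives the resulting orders for four standard problems.

| Downstream problem | Order of the Lipschitz bound | Exact order of the worst-case regret |
|---|---|---|
| Selecting $n$ of $2n$ items | $\sqrt{n\varepsilon}$ | $\min\{\varepsilon,\sqrt{n\varepsilon}\}$ |
| Spanning tree of an $n\times n$ grid | $n\sqrt\varepsilon$ | $\min\{\varepsilon,n\sqrt\varepsilon\}$ |
| Monotone path in an $n\times n$ grid | $\sqrt{n\varepsilon}$ | $\sqrt n\,\min\{\varepsilon,\sqrt\varepsilon\}$ |
| Assignment of $n$ jobs | $\sqrt{n\varepsilon}$ | $\sqrt n\,\min\{\varepsilon,\sqrt\varepsilon\}$ |

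*Table 1. Regret under shifts of energy (squared size) at most $\varepsilon$, up to universal constants, for $n\ge2$. See Theorems 1 and 3.*

**Contributions.**

- **A comparison theorem (Section 3).** For each linear program and each shift size, we determine the worst-case true regret within a factor of 9/4. No margin condition or log-concavity is assumed. We also identify the exact smoothness threshold for this comparison and the optimal dimension-free exponent below it.
- **A combinatorial characterization (Section 4).** We bound the worst-case regret from both sides through the edges of the feasible region.
- **Arbitrary shifts of bounded relative entropy (Section 5).** We determine the largest DF divergence over Kullback–Leibler (KL) balls around Gaussian populations within a factor of $2+\sqrt2$. One coupling achieves the bound for all linear programs at once.

**Organization of the paper.** Section 2 introduces the model, and Sections 3–5 present the results above. Section 6 treats non-Gaussian noise, and Section 7 concludes. All proofs are in Appendix A.

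### 1.2. Literature review

**Decision-focused learning.** Our loss is the Smart Predict-then-Optimize (SPO) loss of Elmachtoub and Grigas (2022). Bertsimas and Mundru (2023) and Liu and Liu (2026) use decision regret as a transport cost. Regret bounds of higher than first order usually come from margin conditions (Audibert and Tsybakov 2007, Hu et al. 2022). A linear margin condition gives the exponent 2 for uniform errors and $4/3$ for $L^2$ errors, with constants that typically grow with the problem size. Ziliaskopoulos et al. (2026) study the curvature of regret in contextual linear optimization. To our knowledge, no earlier bound is sharp up to a universal factor for every feasible region and every shift size.

**Perturbed linear optimization.** An arbitrary baseline with independent noise is the model of smoothed analysis (Spielman and Teng 2004). The Gaussian-smoothed optimal value, its Bregman divergence, and its Hessian are used by Abernethy et al. (2014) and Berthet et al. (2020). These objects describe translations, and we show that they control all smooth shifts. Our bound on diagonal Hessian entries is a form of the isolation argument of Beier and Vöcking (2006). We also borrow quadratic majorants with an additive error from Devolder et al. (2014).

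**Optimal transport and functional inequalities.** Talagrand (1996) bounds quadratic transport by relative entropy. Bobkov and Ledoux (2000) and Cordero-Erausquin (2017) treat the Bregman cost generated by the potential of the reference measure. Our cost is generated by an unrelated polyhedral function. Section 5 uses the drift of Föllmer (1985), following Lehec (2013). Reducing an inequality to linear tilts is a theme of Chen and Eldan (2022). Lemma 2 is related in spirit to stability estimates for transport potentials (Delalande and Mérigot 2023, Letrouit and Mérigot 2024). The half-derivative threshold is that of the classical trace theorem, applied here to all decision boundaries at once.

## 2. Population Shifts and the Translation Profile

### 2.1. Downstream problem and shifts

Let $S\subset\mathbb R^d$ be a polytope with Euclidean diameter $D>0$. Let $w^*(x)$ be a vertex that minimizes $w^\top x$ over $S$, with ties broken by a fixed priority order. Define
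$$
z(y):=\min_{w\in S}w^\top y,\qquad c(w,y):=w^\top y-z(y),\qquad \ell(x,y):=c(w^*(x),y).
$$
Then $0\le\ell(x,y)\le D\|y-x\|$, and $\ell(\tau x,\tau y)=\tau\ell(x,y)$ for $\tau>0$.

If a random individual moves from $X\sim\mu$ to $Y\sim\nu$, the *true regret* is $\mathbb E\,\ell(X,Y)$. The optimistic DF divergence $W^{\rm O}_{\rm DF}(\mu,\nu)$ is its minimum over all couplings. The minimum is attained when $\nu$ has a finite first moment (Liu and Liu 2026).

**Definition 1 (Shift and energy).** Let $Z$ be any random element, and let $G\sim N(0,I_d)$ be independent of $Z$. A *shift* is a pair
$$
X=\Theta+G,\qquad Y=X+V,
$$
where $\Theta$ is an integrable function of $Z$ and $V$ is a square-integrable function of $(Z,G)$. For fixed $Z$, let $V_k$ be the component of degree $k$ in the Hermite expansion of $V$ in $G$. The *energy of order* $s\ge0$ is
$$
\mathcal E_s:=\sum_{k\ge0}\binom{k+s}{k}\mathbb E\|V_k\|^2 .
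$$

The weights grow like $k^s$, so $\mathcal E_s$ measures $s$ derivatives. The two basic cases are
$$
\mathcal E_0=\mathbb E\|V\|^2,\qquad \mathcal E_1=\mathbb E\|V\|^2+\mathbb E\|\nabla_GV\|_F^2 ,
$$
and *energy* without qualification means $\mathcal E_1$.

The variable $Z$ holds individual types and random shocks. The law of $\Theta$ is unrestricted, and the map from $X$ to $Y$ need not be deterministic, monotone, or invertible. If $Y$ is affine in $X$ for each $Z$, then $\mathcal E_1\le2\,\mathbb E\|Y-X\|^2$. Noise with covariance $\Sigma\succ0$ is covered by replacing $(x,w)$ with $(\Sigma^{-1/2}x,\Sigma^{1/2}w)$.

### 2.2. Translations

Let $\rho(\theta,\delta):=\mathbb E\,\ell(\theta+G,\theta+G+\delta)$ be the regret of translating $N(\theta,I)$ by $\delta$. This shift has $\mathcal E_s=\|\delta\|^2$ for every $s$.

**Definition 2 (Translation profile).** The *translation profile* and the *sensitivity* of $S$ are
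$$
\omega(\varepsilon):=\sup\{\rho(\theta,\delta):\theta\in\mathbb R^d,\ \|\delta\|^2\le\varepsilon\},\qquad
\beta:=\sup_{\varepsilon>0}\frac{\omega(\varepsilon)}{\varepsilon}.
$$
A pair $(a,b)$ with $a\ge0$ and $b>0$ is *admissible* if $\rho(\theta,\delta)\le a+b\|\delta\|^2$ for all $\theta$ and $\delta$.

**Lemma 1 (Basic properties).** *Let $\Phi(\theta):=-\mathbb E\,z(\theta+G)$, which is smooth and convex.*

*(i) $\rho(\theta,\delta)=\Phi(\theta+\delta)-\Phi(\theta)-\delta^\top\nabla\Phi(\theta)=W^{\rm O}_{\rm DF}\big(N(\theta,I),N(\theta+\delta,I)\big)$.*

*(ii) For every $\varepsilon>0$, the pair $\big(\omega(\varepsilon)/4,\ \omega(\varepsilon)/\varepsilon\big)$ is admissible.*

*(iii) $\beta\le D/\sqrt{8\pi}$, and $(0,\beta)$ is admissible.*

## 3. Comparison with Translations

A decision with small regret can be far from the optimal one, because distant vertices can be nearly tied. The next lemma shows that these differences cancel when we average over part of the noise.

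**Lemma 2 (Small regret forces agreement on average).** *Let $(a,b)$ be admissible and let $\mathcal F$ be a $\sigma$-field. Suppose that $X=\Xi+\tau G'$, where $0<\tau\le1$, $\Xi$ is integrable and $\mathcal F$-measurable, and $G'\sim N(0,I)$ is independent of $\mathcal F$. Then every random decision $M\in S$ satisfies*
$$
\mathbb E\big\|\mathbb E[w^*(X)-M\mid\mathcal F]\big\|^2\le\frac{4b}{\tau}\big(\mathbb E\,c(M,X)+a\big).
$$

The factor $1/\tau$ comes from the homogeneity of linear optimization: translations at one noise level determine translations at all noise levels. Combining the estimates over all $\tau$ gives our main result.

**Theorem 1 (Translations are nearly the worst smooth shifts).** *Let $s>1/2$ and $C_s:=2s/(2s-1)$. For every polytope $S$, every shift with $\mathcal E_s<\infty$ satisfies the following.*

*(i) $\mathbb E\,\ell(X,Y)\le(C_s+\tfrac14)\,\omega(\mathcal E_s)$.*

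*(ii) $\mathbb E\,\ell(X,Y)+\mathbb E\,\ell(Y,X)\le(4C_s+\tfrac14)\,\omega(\mathcal E_s)$.*

*(iii) For every random decision $M\in S$,*
$$
\sqrt{\mathbb E\,c(M,Y)}\le\sqrt{\mathbb E\,c(M,X)}+\sqrt{C_s\,\beta\,\mathcal E_s}.
$$

*In particular, with $\mu$ and $\nu$ denoting the laws of $X$ and $Y$, every $\varepsilon>0$ satisfies*
$$
\omega(\varepsilon)\ \le\ \sup_{\mathcal E_1\le\varepsilon}W^{\rm O}_{\rm DF}(\mu,\nu)\ \le\ \sup_{\mathcal E_1\le\varepsilon}\mathbb E\,\ell(X,Y)\ \le\ \frac94\,\omega(\varepsilon).\tag{1}
$$

The suprema in (1) range over all baselines $\Theta$ and all displacements $V$. Up to a factor of 9/4, this infinite-dimensional problem is solved by choosing two vectors. Moreover, the DF divergence, although defined as a lower bound, bounds the true regret from above once it is evaluated at the worst translation.

Part (ii) covers the case in which the Gaussian component belongs to the population for evaluation. This occurs, for example, when $X$ is the true coefficient vector and $Y$ is a prediction of it. Part (iii) covers decisions that were not optimal to begin with, such as those of a learned policy.

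The next theorem shows how much smoothness is needed.

**Theorem 2 (Half a derivative is the threshold).**

*(i) Let $s>0$ and $S=[-1,0]$. If $\mathbb E\,\ell(X,Y)\le C\,\omega(\mathcal E_s)$ for all shifts with $\mathcal E_s<\infty$, then*
$$
C\ge\int_0^1\frac{s(1-t)^{s-1}}{\sqrt{1-t^2}}\,dt .
$$
*The integral equals $\pi/2$ for $s=1$, is at least $C_s/\sqrt2$ for $s>1/2$, and is infinite for $s\le1/2$.*

*(ii) For $0\le s<1/2$, every polytope and every shift satisfy*
$$
\mathbb E\,\ell(X,Y)+\mathbb E\,\ell(Y,X)\le D\Big(\frac{\mathcal E_s}{1-2s}\Big)^{1/(2-2s)}.
$$
*No larger exponent is valid with a constant independent of $d$, even for simplices.*

As a power of the shift size $\sqrt{\mathcal E_s}$, the dimension-free regret bound has exponent 1 at $s=0$, as in the Lipschitz bound. The exponent rises as $1/(1-s)$ and equals 2 for all $s>1/2$.

## 4. The Profile of Combinatorial Feasible Regions

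By Theorem 1, it remains to evaluate $\omega$. Let $m$ be the largest number of coordinates in which two adjacent vertices of $S$ differ.

**Theorem 3 (Edges control the profile).** *If $S\subseteq[0,1]^d$, then*
$$
\omega(\varepsilon)\le\min\Big\{\frac{\min\{m,D\}}{5}\,\varepsilon,\ D\sqrt\varepsilon\Big\}.
$$
*If, in addition, all vertices of $S$ lie in $\{0,1\}^d$, then*
$$
\omega(\varepsilon)\ge\frac18\max\Big\{\min\{\varepsilon,D\sqrt\varepsilon\},\ \sqrt m\,\min\{\varepsilon,\sqrt\varepsilon\}\Big\}.
$$
*Consequently, for any fixed $\varepsilon>0$, the worst-case regret in (1) is bounded over a family of $0/1$ polytopes if and only if $m$ is bounded over that family.*

Matroid base polytopes have $m=2$ (Gelfand et al. 1987). Their profile therefore has order $\min\{\varepsilon,D\sqrt\varepsilon\}$, the smallest possible among $0/1$ polytopes of diameter $D$. Theorem 1(iii) gives
$$
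\mathbb E\,\ell(X,Y)\le0.8\,\mathcal E_1\qquad\text{for every matroid, of any rank.}
$$
Similarly, the unit cube cut by $n$ linear constraints has $m\le n+1$, whatever the number of variables.

For grid paths, the two paths along the boundary are adjacent vertices. For assignments, so are two matchings whose union is a single cycle through all nodes. In both cases $m=D^2$, and the profile has order $D\min\{\varepsilon,\sqrt\varepsilon\}$. This proves Table 1.

**Remark 1 (The diameter can rank problems incorrectly).** On a large grid, the spanning tree polytope has a much larger diameter than the path polytope. Nevertheless, for $\varepsilon\le1$, the worst-case regret for paths exceeds that for trees by a factor of order $\sqrt n$.

## 5. Entropy Balls and DF Divergence Balls

We now drop all smoothness assumptions and constrain only the shifted distribution. Its relative entropy cannot control every coupling, since individuals can exchange places without changing the population. It does control the DF divergence, and translations are again nearly the worst case.

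**Theorem 4 (Comparison over KL balls).** *Let $\gamma=N(\theta,I)$ and $\mathrm{KL}(\eta\|\gamma)\le\kappa$, where $0<\kappa<\infty$.*

*(i) There is a coupling of $X\sim\gamma$ and $Y\sim\eta$ such that, simultaneously for all polytopes $S$,*
$$
\max\{\mathbb E\,\ell(X,Y),\ \mathbb E\,\ell(Y,X)\}\le(2+\sqrt2)\,\omega(2\kappa).
$$
*Hence the supremum of $W^{\rm O}_{\rm DF}(\gamma,\eta)$ over all such $\theta$ and $\eta$ lies between $\omega(2\kappa)$ and $(2+\sqrt2)\,\omega(2\kappa)$. The same holds for $W^{\rm O}_{\rm DF}(\eta,\gamma)$.*

*(ii) For every population $\mu$,*
$$
\Big|\sqrt{W^{\rm O}_{\rm DF}(\mu,\eta)}-\sqrt{W^{\rm O}_{\rm DF}(\mu,\gamma)}\Big|\le2\sqrt{\beta\kappa}.
$$

Liu and Liu (2026) study which classical balls fit inside the DF divergence ball of tolerance $\Delta$. For KL balls around the populations $N(\theta,I)$, part (i) answers this for each linear program. Radius $\kappa$ fits for every $\theta$ if $(2+\sqrt2)\,\omega(2\kappa)\le\Delta$, and only if $\omega(2\kappa)\le\Delta$. Part (ii) is a substitute for the triangle inequality, which the DF divergence lacks.

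**Corollary 1 (Restricting the decisions).** *Let $X\sim N(\theta,I)$, and let $A$ be a set of vertices with $p:=\mathbb P(w^*(X)\in A)>0$. Then*
$$
\mathbb E\min_{w\in A}c(w,X)\le4\beta\log(1/p).
$$

For spanning trees of any graph, this bound is at most $1.6\log(1/p)$. Talagrand's inequality gives $D\sqrt{2\log(1/p)}$, which grows with the graph.

## 6. Extension: Non-Gaussian Noise

The comparison needs only two properties of the noise. Let $\xi$ be a square-integrable random vector such that:

- **(a)** $\xi$ has the law of $\zeta+\xi'/2$, where $\xi'$ is a copy of $\xi$ and $\zeta$ is some random vector independent of $\xi'$;
- **(b)** $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$ for every locally Lipschitz $f$.

Vectors with i.i.d. uniform, exponential, Laplace, logistic, or Gumbel coordinates qualify after a rescaling that does not depend on $d$. Property (a) follows from binary expansion in the uniform case and from self-decomposability in the others (Steutel and van Harn 2004). Property (b) holds because one-dimensional log-concave laws satisfy a Poincaré inequality, which tensorizes.

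Define shifts, the energy $\mathcal E_1=\mathbb E\|V\|^2+\mathbb E\|\nabla_\xi V\|_F^2$, and the profile $\omega_\xi$ with $\xi$ in place of $G$.

**Theorem 5 (Comparison under non-Gaussian noise).** *Under (a) and (b), every shift with $V$ locally Lipschitz in $\xi$ and $\mathcal E_1<\infty$ satisfies $\mathbb E\,\ell(X,Y)\le25\,\omega_\xi(\mathcal E_1)$.*

## 7. Conclusion

For every linear program, the translation profile determines, up to universal constants, both the worst true regret under smooth shifts and the largest DF divergence over KL balls. For $0/1$ problems, the longest edge decides whether this regret grows with the problem size.

Our bounds are sharp for each feasible region but are worst-case over the baseline population, and a particular population can be less sensitive. Two quantitative questions also remain. The best constant in (1) lies between $\pi/2$ and $9/4$. For general $0/1$ polytopes, Theorem 3 places $\beta$ only between orders $\sqrt m$ and $m$.

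## Appendix A. Proofs

For a random vector or matrix $U$, write $\|U\|_{L^2}:=(\mathbb E\|U\|^2)^{1/2}$, with the Frobenius norm for matrices.

### A.1. Proofs for Section 2

**Proof of Lemma 1.** (i) We have $\nabla\Phi(\theta)=-\mathbb E\,w^*(\theta+G)$ and
$$
\ell(x,x+\delta)=z(x)+\delta^\top w^*(x)-z(x+\delta),
$$
which gives the first equality. For any coupling of $X\sim N(\theta,I)$ and $Y\sim N(\theta+\delta,I)$,
$$
\ell(X,Y)\ge z(Y-\delta)+\delta^\top w^*(X)-z(Y).
$$
The right side has expectation $\rho(\theta,\delta)$, so the translation coupling is optimal.

(ii) Write $\delta=r\delta_0$ with $\|\delta_0\|^2=\varepsilon$ and $r\ge0$. The function $f(r):=\rho(\theta,r\delta_0)$ is convex, with $f(0)=0$ and $f(1)\le\omega(\varepsilon)$. For integers $j\ge1$, part (i) gives
$$
f(j+1)-2f(j)+f(j-1)=\rho(\theta+j\delta_0,\delta_0)+\rho(\theta+j\delta_0,-\delta_0)\le2\omega(\varepsilon).
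$$
Summing twice yields $f(j)\le j^2\omega(\varepsilon)$. The linear interpolation of $j\mapsto j^2$ exceeds $r^2$ by at most $1/4$. By convexity, $f(r)\le(r^2+\frac14)\,\omega(\varepsilon)$, which is the required inequality.

It remains to check that $\omega(\varepsilon)>0$. For a unit vector $u$ parallel to a diameter of $S$, Jensen's inequality gives
$$
\Phi(ru)+\Phi(-ru)\ge-z(ru)-z(-ru)=rD.\tag{2}
$$
Thus $\Phi$ is not affine, and $\rho$ is not identically zero. The inequality just proved then forces $\omega(\varepsilon)>0$.

(iii) Let $u$ be a unit vector, and let the interval $\{u^\top w:w\in S\}$ have midpoint $c_u$ and length $L_u$. Gaussian integration by parts gives
$$
u^\top\nabla^2\Phi(\theta)u=\mathbb E\big[(c_u-u^\top w^*(\theta+G))\,u^\top G\big]\le\frac{L_u}{2}\,\mathbb E|u^\top G|=\frac{L_u}{\sqrt{2\pi}}.\tag{3}
$$
Since $L_u\le D$, Taylor's formula and (i) give $\beta\le D/\sqrt{8\pi}$. Admissibility of $(0,\beta)$ follows from the definition of $\beta$. ∎

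### A.2. Proofs for Section 3

Expanding the definitions shows that, for all $w\in S$ and $x,\delta\in\mathbb R^d$,
$$
c(w,x+\delta)=c(w,x)+\ell(x,x+\delta)-\delta^\top\big(w^*(x)-w\big).\tag{4}
$$

**Proof of Lemma 2.** Let $U:=w^*(X)-M$, and let $\delta$ be bounded and $\mathcal F$-measurable. The left side of (4) is nonnegative, so
$$
\delta^\top U\le c(M,X)+\ell(X,X+\delta).
$$
By homogeneity, admissibility, and $\tau\le1$,
$$
\mathbb E[\ell(X,X+\delta)\mid\mathcal F]=\tau\rho(\Xi/\tau,\delta/\tau)\le a+\frac b\tau\|\delta\|^2 .
$$
Therefore
$$
\mathbb E\Big[\delta^\top\mathbb E[U\mid\mathcal F]-\frac b\tau\|\delta\|^2\Big]\le\mathbb E\,c(M,X)+a .
$$
The choice $\delta=\frac{\tau}{2b}\mathbb E[U\mid\mathcal F]$ proves the claim. ∎

**Proof of Theorem 1.** The case $\mathcal E_s=0$ is trivial, so assume $\mathcal E_s>0$. Fix an admissible pair $(a,b)$ and a random decision $M$. Because $c$ is affine in its first argument, replacing $M$ by $\mathbb E[M\mid Z,G]\in S$ changes neither $\mathbb E\,c(M,X)$ nor $\mathbb E\,c(M,Y)$. We may therefore assume that $M$ is a function of $(Z,G)$. Put
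$$
U:=w^*(X)-M,\qquad R:=\mathbb E\,c(M,X)<\infty,
$$
and let $U_k$ be the Hermite components of $U$.

*Step 1: One noise level.* Fix $t\in[0,1)$ and an independent $\tilde G\sim N(0,I)$. The vectors
$$
G_t:=\sqrt t\,G+\sqrt{1-t}\,\tilde G,\qquad G':=\sqrt{1-t}\,G-\sqrt t\,\tilde G
$$
are independent standard Gaussians, independent of $Z$, and
$$
X=(\Theta+\sqrt t\,G_t)+\sqrt{1-t}\,G'.
$$
Mehler's formula gives $\mathbb E[U_k(Z,G)\mid Z,G_t]=t^{k/2}U_k(Z,G_t)$. Applying Lemma 2 with $\mathcal F=\sigma(Z,G_t)$ and using orthogonality, we obtain
$$
\sum_{k\ge0}t^k\,\mathbb E\|U_k\|^2\le\frac{4b(R+a)}{\sqrt{1-t}}.\tag{5}
$$

*Step 2: All noise levels.* For $s>0$, the beta integral gives
$$
\int_0^1t^k\,s(1-t)^{s-1}dt=\binom{k+s}{k}^{-1}.\tag{6}
$$
By orthogonality, $\mathbb E\,V^\top U=\sum_k\mathbb E\,V_k^\top U_k$. The Cauchy–Schwarz inequality and (6) yield
$$
\big(\mathbb E\,V^\top U\big)^2\le\mathcal E_s\int_0^1s(1-t)^{s-1}\sum_{k\ge0}t^k\,\mathbb E\|U_k\|^2\,dt.\tag{7}
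$$
For $s>1/2$, we have $\int_0^1s(1-t)^{s-3/2}dt=C_s$. Writing $A:=C_s\,b\,\mathcal E_s$ and inserting (5) into (7), we obtain
$$
|\mathbb E\,V^\top U|\le2\sqrt{A(R+a)}.\tag{8}
$$

*Step 3: Choosing the decision.* Take $M=w^*(Y)$, so that $R=\mathbb E\,\ell(Y,X)$. Identity (4) with $\delta=V$ gives
$$
J:=\mathbb E\,\ell(X,Y)+R=\mathbb E\,V^\top U.\tag{9}
$$
By (8), $J\le2\sqrt{A(R+a)}\le A+R+a$. The term $R$ cancels, leaving
$$
\mathbb E\,\ell(X,Y)\le A+a.\tag{10}
$$
Since $R\le J$, inequality (8) also gives $J^2\le4A(J+a)$, and hence $J\le4A+a$. The admissible pair $(\omega(\mathcal E_s)/4,\ \omega(\mathcal E_s)/\mathcal E_s)$ now proves (i) and (ii).

For (iii), take $(a,b)=(0,\beta)$ and a general $M$. By (4), (8), and (10),
$$
\mathbb E\,c(M,Y)=R+\mathbb E\,\ell(X,Y)-\mathbb E\,V^\top U\le\big(\sqrt R+\sqrt A\big)^2 .
$$

Finally, the first inequality in (1) follows from Lemma 1(i), and the second from the definition of the divergence. The third follows from part (i) with $C_1=2$, because $\omega$ is nondecreasing. ∎

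**Proof of Theorem 2.** (i) Take $X=G$ and $V=\alpha g(G)$, where $g$ is a polynomial and $\alpha\downarrow0$. For this feasible region, $\ell(x,y)=|y|$ whenever $xy<0$. Substituting $x=\alpha r$ and applying Fatou's lemma gives
$$
\liminf_{\alpha\downarrow0}\frac{\mathbb E\,\ell(X,Y)}{\alpha^2}\ge\frac1{\sqrt{2\pi}}\int|r+g(0)|\,\mathbf 1\{r(r+g(0))<0\}\,dr=\frac{g(0)^2}{\sqrt{8\pi}}.
$$
Let $H_k$ be the orthonormal Hermite polynomials, and choose
$$
g:=\sum_{k\le n}\binom{k+s}{k}^{-1}H_k(0)H_k .
$$
Then $\mathcal E_s=\alpha^2g(0)$, so Lemma 1(iii) gives $\omega(\mathcal E_s)\le\alpha^2g(0)/\sqrt{8\pi}$. Hence
$$
C\ge g(0)=\sum_{k\le n}\binom{k+s}{k}^{-1}H_k(0)^2 .
$$
Let $n\to\infty$ and use (6) together with Mehler's identity $\sum_kt^kH_k(0)^2=(1-t^2)^{-1/2}$. This gives the stated integral. Its value at $s=1$ is $\arcsin1$, and the other assertions follow from $1\le1+t\le2$.

(ii) Take $M=w^*(Y)$ and put $j:=J/D$, with $J$ as in (9). Since $\|U\|\le D$, we have $j\le\sqrt{\mathcal E_0}$, which is the claim for $s=0$.

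Now let $0<s<1/2$ and $j>0$. Apply (5) with $(a,b)=(0,\beta)$. Using $4\beta\le D$ and $R\le J$, we get
$$
\sum_kt^k\,\mathbb E\|U_k\|^2\le D^2\min\Big\{1,\frac j{\sqrt{1-t}}\Big\}.
$$
By (7),
$$
j^2\le\mathcal E_s\int_0^\infty su^{s-1}\min\{1,ju^{-1/2}\}\,du=\frac{\mathcal E_s\,j^{2s}}{1-2s},
$$
which rearranges to the stated bound.

For optimality, let $S$ be the convex hull of the negatives of the standard basis vectors, so that the optimal decision selects the largest coordinate. Let $X=G$, and define $t=t_d$ by $\mathbb P(G_1>t)=1/d$, so that $t\to\infty$ as $d\to\infty$. Let the $i$th coordinate of $V$ be $-2(G_i-t)_+$. This shift reflects every coordinate that exceeds $t$.

For $u\ge0$, we have $\mathbb P(G_1>t+u)\le e^{-tu}/d$. Consequently $\mathcal E_0\le8/t^2$, while $\mathcal E_1=\mathcal E_0+4$. Since $\binom{k+s}{k}=\prod_{i=1}^k(1+s/i)\le e^s(k+1)^s$, Hölder's inequality gives
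$$
\mathcal E_s\le e^s\,\mathcal E_0^{1-s}\mathcal E_1^{s}=O\big(t^{-(2-2s)}\big).
$$
With probability tending to $1/(2e)$, exactly two coordinates exceed $t$. The shift reverses their order, so the regret is at least their absolute difference. Conditionally on which two coordinates these are, their overshoots multiplied by $t$ are independent and converge in law to standard exponential variables. By Fatou's lemma,
$$
\liminf_{d\to\infty}\ t\,\mathbb E\,\ell(X,Y)\ge\frac1{2e}.
$$
Since $D=\sqrt2$ for all $d$, no exponent larger than $1/(2-2s)$ is possible. ∎

### A.3. Proofs for Section 4

**Proof of Theorem 3.**

*Step 1: Upper bounds.* The bound $D\sqrt\varepsilon$ follows from $\ell(x,y)\le D\|y-x\|$. The bound $D\varepsilon/5$ follows from Lemma 1(iii), since $\sqrt{8\pi}>5$.

The convex function $-z$ is linear on each decision region. Two regions share a wall of dimension $d-1$ exactly when their vertices are adjacent. Across that wall, the gradient jumps by the corresponding edge vector $q$, which is normal to the wall. The distributional Hessian of $-z$ is therefore the sum, over edges, of $qq^\top/\|q\|$ times surface measure on the wall. Convolving with the Gaussian density gives
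$$
\nabla^2\Phi(\theta)=\sum_q\lambda_q(\theta)\,qq^\top,\qquad\lambda_q(\theta)\ge0 .
$$
Each $q$ has at most $m$ nonzero entries, so $(q^\top\delta)^2\le m\sum_iq_i^2\delta_i^2$. Applying (3) in the coordinate directions, where $L_u\le1$, we obtain
$$
\delta^\top\nabla^2\Phi(\theta)\delta\le m\sum_i\delta_i^2\,\partial_{ii}\Phi(\theta)\le\frac{m\|\delta\|^2}{\sqrt{2\pi}}.
$$
Taylor's formula gives $\omega(\varepsilon)\le m\varepsilon/\sqrt{8\pi}\le m\varepsilon/5$.

*Step 2: Passing to a face.* Let $F$ be a face of $S$ with diameter $D_F>0$, and mark quantities defined for $F$ by a subscript. Choose $p$ such that $F=\arg\min_{w\in S}p^\top w$. For fixed $x$ and $y$ and all large $N$,
$$
\ell(x+Np,y+Np)=\ell_F(x,y).
$$
By dominated convergence, $\rho(\theta+Np,\delta)\to\rho_F(\theta,\delta)$. Hence $\omega\ge\omega_F$.

Let $g>0$ satisfy $g\ge\Phi_F(0)$, and put $r_0:=4g/D_F$. Inequality (2) for $F$ gives
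$$
2\omega_F(r^2)\ge\rho_F(0,ru)+\rho_F(0,-ru)\ge rD_F-2g .
$$
Thus $\omega_F(\varepsilon)\ge D_F\sqrt\varepsilon/4$ for $\varepsilon\ge r_0^2$. For $\varepsilon\le r_0^2$, Lemma 1(ii) gives
$$
g\le\omega_F(r_0^2)\le\frac{5r_0^2}{4\varepsilon}\,\omega_F(\varepsilon).
$$
Combining the two cases,
$$
\omega(\varepsilon)\ge\min\Big\{\frac{D_F\sqrt\varepsilon}{4},\ \frac{D_F^2\,\varepsilon}{20g}\Big\}.\tag{11}
$$

*Step 3: Two choices of face.* Suppose that all vertices lie in $\{0,1\}^d$. For a longest edge $F$, we have $D_F=\sqrt m$ and $\Phi_F(0)=\sqrt{m/(2\pi)}$.

Next, take two vertices at distance $D$ and fix all coordinates on which they agree. This defines a face $F$ with $D_F=D$ that lies in a unit cube of dimension $D^2$. Hence $\Phi_F(0)\le D^2/\sqrt{2\pi}$.

Substituting these two faces into (11) and using $\sqrt{2\pi}/20>1/8$ proves the lower bound. The last assertion follows from the two bounds and (1). ∎

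### A.4. Proofs for Section 5

We use the following result of Föllmer (1985); see Lehec (2013). *If $\gamma=N(\theta,I)$ and $\mathrm{KL}(\eta\|\gamma)<\infty$, there are a filtered probability space, an $(\mathcal F_t)$-Brownian motion $B$, and a progressively measurable process $u$ such that*
$$
\theta+B_1+\int_0^1u_t\,dt\sim\eta,\qquad\mathbb E\int_0^1\|u_t\|^2dt=2\,\mathrm{KL}(\eta\|\gamma).
$$

**Proof of Theorem 4.** Define
$$
X_t:=\theta+B_1+\int_0^tu_{t'}\,dt',\qquad X:=X_0\sim\gamma,\qquad Y:=X_1\sim\eta.
$$
This coupling does not depend on $S$. Fix an admissible pair $(a,b)$ and any random decision $M$, possibly on an extension of the probability space. Put $r(t):=\mathbb E\,c(M,X_t)$.

The paths $t\mapsto X_t$ and $t\mapsto z(X_t)$ are absolutely continuous. Moreover, $z(X_{t'})\le X_{t'}^\top w^*(X_t)$, with equality at $t'=t$. Hence $\frac{d}{dt}z(X_t)=u_t^\top w^*(X_t)$ for almost every $t$. By Fubini's theorem, $r$ is absolutely continuous and
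$$
r'(t)=\mathbb E\big[u_t^\top\,\mathbb E[M-w^*(X_t)\mid\mathcal F_t]\big]\qquad\text{for almost every }t.
$$
The vector $X_t$ is the sum of an $\mathcal F_t$-measurable vector and the independent increment $B_1-B_t$. Lemma 2 with $\tau=\sqrt{1-t}$ gives
$$
|r'(t)|\le2\sqrt{b\,(r(t)+a)}\,(1-t)^{-1/4}\,\|u_t\|_{L^2}.
$$
For $a>0$, divide by $2\sqrt{r(t)+a}$, integrate, and apply the Cauchy–Schwarz inequality:
$$
\big|\sqrt{r(1)+a}-\sqrt{r(0)+a}\big|\le\sqrt b\,\Big(\int_0^1\frac{dt}{\sqrt{1-t}}\Big)^{1/2}\sqrt{2\kappa}=2\sqrt{b\kappa}.\tag{12}
$$
Increasing $a$ preserves admissibility, so the case $a=0$ follows by a limit.

(i) Choose $M=w^*(X)$, for which $r(0)=0$, or $M=w^*(Y)$, for which $r(1)=0$. In either case, (12) bounds the other endpoint by $4b\kappa+4\sqrt{ab\kappa}$. For the admissible pair $(\omega(2\kappa)/4,\ \omega(2\kappa)/(2\kappa))$, this equals $(2+\sqrt2)\,\omega(2\kappa)$. The lower bounds follow from Lemma 1(i), because a translation by $\delta$ has relative entropy $\|\delta\|^2/2$ in either direction.

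(ii) Take $(a,b)=(0,\beta)$. By the gluing lemma, we can realize $X'\sim\mu$ so that $(X',X)$ attains $W^{\rm O}_{\rm DF}(\mu,\gamma)$. With $M=w^*(X')$, we have $r(0)=W^{\rm O}_{\rm DF}(\mu,\gamma)$ and $r(1)\ge W^{\rm O}_{\rm DF}(\mu,\eta)$. Thus (12) gives one of the two inequalities. Coupling $X'$ optimally with $Y$ gives the other. ∎

**Proof of Corollary 1.** Let $\eta$ be $\gamma=N(\theta,I)$ conditioned on $\{x:w^*(x)\in A\}$, so that $\mathrm{KL}(\eta\|\gamma)=\log(1/p)$. The case $p=1$ is trivial. Otherwise, Theorem 4(ii) with $\mu=\eta$ gives $W^{\rm O}_{\rm DF}(\eta,\gamma)\le4\beta\log(1/p)$. Every decision made for $\eta$ lies in $A$, so this divergence is at least $\mathbb E\min_{w\in A}c(w,X)$. ∎

### A.5. Proofs for Section 6

**Proof of Theorem 5.** The proofs of Lemma 1(ii) and Lemma 2 use no property of the noise beyond integrability, once $\nabla\Phi(\theta)$ is replaced by $-\mathbb E\,w^*(\theta+\xi)$. Both statements therefore hold for $\xi$. Assume $\mathcal E_1>0$, and set
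$$
(a,b):=\Big(\frac{\omega_\xi(\mathcal E_1)}4,\ \frac{\omega_\xi(\mathcal E_1)}{\mathcal E_1}\Big),\qquad U:=w^*(X)-w^*(Y),\qquad R:=\mathbb E\,\ell(Y,X).
$$

By iterating (a), we may realize $\xi=\sum_{i\ge0}2^{-i}\zeta_i$, where the $\zeta_i$ are independent copies of $\zeta$, independent of $Z$. The series converges in $L^2$. Let $\mathcal F_j:=\sigma(Z,\zeta_0,\dots,\zeta_{j-1})$. Then $\xi$ is an $\mathcal F_j$-measurable vector plus $2^{-j}$ times a copy of $\xi$ that is independent of $\mathcal F_j$.

Put $V^{(j)}:=\mathbb E[V\mid\mathcal F_j]$. Lemma 2, and property (b) applied conditionally to each coordinate of $V$, give
$$
\|\mathbb E[U\mid\mathcal F_j]\|_{L^2}\le2^{1+j/2}\sqrt{b(R+a)},\qquad\|V-V^{(j)}\|_{L^2}\le2^{-j}\|\nabla_\xi V\|_{L^2}.
$$
Hence $V=V^{(0)}+\sum_{j\ge1}(V^{(j)}-V^{(j-1)})$ in $L^2$. The $j$th difference is $\mathcal F_j$-measurable and has norm at most $2^{1-j}\|\nabla_\xi V\|_{L^2}$. Since $\sum_{j\ge1}2^{1-j/2}=2+2\sqrt2$,
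$$
\begin{aligned}
\mathbb E\,V^\top U&\le2\sqrt{b(R+a)}\,\Big(\|V\|_{L^2}+(2+2\sqrt2)\|\nabla_\xi V\|_{L^2}\Big)\\
&\le2\sqrt{(13+8\sqrt2)\,b\,\mathcal E_1\,(R+a)}\\
&\le(13+8\sqrt2)\,b\,\mathcal E_1+R+a.
\end{aligned}
$$
By (9), the left side equals $\mathbb E\,\ell(X,Y)+R$. Therefore
$$
\mathbb E\,\ell(X,Y)\le\big(13+8\sqrt2+\tfrac14\big)\,\omega_\xi(\mathcal E_1)\le25\,\omega_\xi(\mathcal E_1).\qquad∎
$$
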